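# Near-Exact Matrix Completion Under Arbitrary Strictly Monotonic Links

Claude

*Autonomous unpublished manuscript*

## Abstract

An incoherent low-rank $n\times n$ matrix can be completed exactly from a nearly linear number of its entries. If an unknown monotonic function is first applied to every entry, the matrix typically has full rank, and existing error bounds for $N$ observations are no smaller than $n/N$. We show that the error can be made almost $n$ times smaller. For every strictly increasing link and every incoherent, well-conditioned latent matrix of fixed rank, a polynomial-time algorithm attains mean absolute error $\tilde O(1/N)$ on the latent scale as soon as $N\ge n\,\mathrm{polylog}(n)$. The dependence on rank, coherence and condition number is polynomial. The algorithm uses only the order of the observed entries. The link need not be continuous, and the latent matrix need not be random or identifiable. For strictly increasing Lipschitz links the rate is minimax optimal up to logarithms, even against estimators that are given the latent matrix. These results follow from an oracle inequality that holds for every data matrix.

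## 1 Introduction

Matrix completion asks for the missing entries of a partially observed matrix. Its central result is a sharp transition. With fewer than $n$ random entries of an $n\times n$ matrix, a constant fraction of the rows is never seen. With $n\,\mathrm{polylog}(n)$ entries, an incoherent matrix of fixed rank is recovered exactly [1, 2, 3].

Ganti, Balzano and Willett [4] pointed out that data are often low rank only after an unknown change of scale. A kernel matrix, for example, is a monotonic function of a low-rank matrix of squared distances. They introduced *monotonic matrix completion* (MMC), with the aim of completing such a matrix at a cost governed by its latent rank. This paper asks whether the sharp transition survives in their model.

The obvious plan is to estimate the link, invert it, and apply low-rank completion. A simple example shows why this cannot work in general. The matrix $(a_i+b_j)$ has rank at most two. For every $c>0$, the matrix $(e^{c(a_i+b_j)})$ has rank one and its entries are in the same order. Thus even complete data may fail to determine the link or the latent rank. These representations also disagree about which errors are large, since values that are close on one scale may be far apart on another.

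We show that the transition survives nonetheless. Our algorithm never selects a representation. It returns one completion whose guarantee holds for every well-conditioned representation of the data.

### 1.1 Our model and contributions

Let $n\ge m\ge2$. For a matrix $F\in\mathbb R^{n\times m}$, write $\|F\|_1=\frac1{nm}\sum_{i,j}|F_{ij}|$ and $\|F\|_\infty=\max_{i,j}|F_{ij}|$. Scalar functions act on matrices entrywise. For a positive integer $\kappa$, let

$$\mathcal Z_\kappa=\{Z\ne0:\ \|Z\|_\infty\le1,\ \text{every nonzero singular value of }Z\text{ is at least }\sqrt{nm}/\kappa\}.$$

Members of $\mathcal Z_\kappa$ have rank at most $\kappa^2$. Conversely, a $\mu$-incoherent matrix of rank $r$ and condition number $\chi$ satisfies $\|Z\|_\infty\le\mu r\sigma_1(Z)/\sqrt{nm}$, so a multiple of it lies in $\mathcal Z_{\lceil\mu r\chi\rceil}$. Rescaling loses nothing because the link absorbs it.

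In the MMC model,

$$M^\star=g^\star(Z^\star),\qquad Z^\star\in\mathcal Z_\kappa,\tag{1}$$

with both $Z^\star$ and $g^\star$ unknown. We assume only that $g^\star:[-1,1]\to\mathbb R$ is strictly increasing. Decreasing links are covered by negating $Z^\star$. We observe a data matrix $X$ at $N$ positions drawn uniformly with replacement. In the noiseless problem $X=M^\star$, but we also allow $X$ to be arbitrary.

We make the following contributions.

1. In Section 3 we give a polynomial-time algorithm that uses only comparisons between observed values. Its only problem parameter is $\kappa$, and it needs no special initialization.
2. In Section 4 we show that, without noise, $N\ge C\kappa^4n\log^{10}n$ entries give error $\tilde O(\kappa^5/N)$ on the latent scale. For Lipschitz links the same rate holds in mean squared error (MSE), with the Lipschitz constant affecting the error but not the sample threshold.
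3. For arbitrary $X$, we show that the error exceeds this bound by at most $O(\log^2n)$ times the misspecification of the model.
4. We show that $1/N$ is optimal even when $Z^\star$ is known. We also show that strict monotonicity is necessary: a link with a flat piece can force error of order $n/N$, even when that link is known.

## 2 Related work

The analysis in [4] covers one step of an alternating algorithm, for Lipschitz links and bounded noise. It assumes that $Z^\star$ has spectral norm $O(\sqrt n)$, and its MSE bound contains the terms $\sqrt{r/m}$ and $mn/N^{3/2}$. Singular value thresholding [5, 6] applies to Lipschitz functions of low-dimensional latent variables. Its error is a power of $n/N$ whose exponent deteriorates with the dimension. Lee and Wang [7] and Lee, Li, Zhang and Wang [8] treat a class containing MMC by solving one classification problem per threshold. Their bounds are powers of $rn/N$ and concern the solution of a rank-constrained problem.

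All of these works allow noise of constant size, for which error of order $n/N$ is unavoidable. To our knowledge, no earlier guarantee for an unknown nonparametric link goes below $n/N$, even without noise. At $N=n\,\mathrm{polylog}(n)$, the earlier bounds are at best inverse polylogarithmic, whereas ours is $\tilde O(1/n)$.

The closest algorithm is that of Gunasekar, Koyejo and Ghosh [9]. They jointly fit a monotonic rescaling of each column and a matrix of small nuclear norm, and prove a generalization bound for a surrogate loss. We also fit a rescaling and a matrix in one convex program. Our rate comes from rebuilding the regularizer in each round and from the way the rescaling is chosen.

Recovering structure from order alone goes back to Shepard [10] and Kruskal [11]. The theory of ordinal embedding studies when comparisons determine a point configuration [12, 13], and gives prediction bounds from independently sampled comparisons [14]. We do not require the configuration to be determined. We also avoid finding an exact low-rank representation, a task that is NP-hard already at rank two when each column has its own link [15].

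Several of our ingredients are known in other settings: skeleton decompositions [16], maximum products of spacings [17], proportional fairness [18], offset Rademacher averages [19], and Maurey's sampling argument for covering numbers [20]. As in [7, 8], we pass through threshold classifiers.

## 3 An algorithm for monotonic matrix completion

We write $e=(i,j)$ for a position. Let $\|F\|_*$ denote the nuclear norm **divided by $\sqrt{nm}$**, so that $\|F\|_1\le\|F\|_*$. Let $H$ be the least power of $4$ that is at least $1+\log_2n$. Set

$$b=K=\Big\lfloor\frac N{6H^2}\Big\rfloor,\qquad s=100\kappa^2H,\qquad\gamma=\frac1{C_0\kappa H^2},\qquad\lambda=\frac{H^{5/2}}{\gamma b},\tag{2}$$

where $C_0$ is a universal positive integer fixed in Appendix C. A *batch* $\Omega$ consists of $b$ observations that have not been used before. We write $\|F\|_\Omega=\frac1b\sum_{e\in\Omega}|F_e|$.

**Pivots and labels.** Sort the first $K+1$ observed values as $y_0\le\dots\le y_K$. We call these the pivots. The label of position $e$ is

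$$\ell_e=\#\{k\in[K]:y_k\le X_e\}\in\{0,\dots,K\}.$$

Labels are known at observed positions. The algorithm maintains an estimate $\hat\ell$ of the whole label matrix and improves it over $2H$ rounds.

### 3.1 A dictionary built from the current estimate

In each round, draw *anchor* rows $i_1,\dots,i_s$ and columns $j_1,\dots,j_s$ independently and uniformly. This requires no observations. For $a,c\in[s]$ and $0\le k\le K$, define

$$P_{a,k}=\{i:\hat\ell_{i j_a}\ge k\},\qquad Q_{c,k}=\{j:\hat\ell_{i_c j}\ge k\}.$$

For each $a$, sort the rows by decreasing $\hat\ell_{ij_a}$. An *$a$-block* is a set of rows occupying positions $u2^p+1,\dots,(u+1)2^p$ in this order, for integers $u,p\ge0$ with $(u+1)2^p\le n$. Each row lies in at most $H$ of the $a$-blocks. Each $P_{a,k}$ is an initial segment of the order, and hence a disjoint union of at most $H$ of the $a$-blocks.

A *chain* is a nested sequence of sets of positions. The dictionary $\mathcal D$ consists of the following weighted chains, each indexed by $k=0,\dots,K$.

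| Chain | One for each | Weight $\omega$ |
|---|---|---|
| $\{i\}\times Q_{c,k}$ | $i\in[n]$ and $c\in[s]$ | $2\sqrt s$ |
| $P_{a,k}\times\{j\}$ | $j\in[m]$ and $a\in[s]$ | $2\sqrt s$ |
| $B\times Q_{c,k}$ | $a,c\in[s]$ and $a$-block $B$ | $2s\sqrt H$ |

Each set $A$ inherits the weight $\omega_A$ of its chain. Define

$$\|V\|_{\mathcal D}=\min\Big\{\sum_A\omega_A|\alpha_A|:\ V=\sum_A\alpha_A\mathbf 1_A\Big\},$$

with value $\infty$ if no such expansion exists.

This norm is designed around the fact that a low-rank matrix is a bilinear function of its anchor rows and columns. Replacing the anchors by their current estimates produces a main term, two terms linear in the estimation error, and one quadratic term. The block chains represent the main term, and the row and column chains represent the linear terms. A nuclear norm penalty will absorb the quadratic term.

### 3.2 Fitting the link by maximum spacings

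For $w\in\mathbb R_{\ge0}^K$, let $\phi_w(k)=w_1+\dots+w_k$, with $\phi_w(0)=0$. The function $\phi_w$ is a candidate inverse link with spacings $w_k$. Given two batches $\Omega_1,\Omega_2$, define

$$\mathcal L(w,V,R)=\sum_{u=1}^2\|\phi_w(\ell)-V-R\|_{\Omega_u}+\lambda\Big(2\sum_kw_k+\|V\|_{\mathcal D}\Big)+\gamma\|R\|_*.\tag{3}$$

This loss is jointly convex and positively homogeneous, so minimizing it would return zero. We instead maximize a product of spacings subject to $\mathcal L\le1$. At the maximizer, the ratios of any other feasible spacings to the chosen ones have bounded average. This lets us transfer an error bound from the fitted scale to the unknown true scale for half of the thresholds. We then repeat on the other half.

### 3.3 Merging the thresholds

The procedure above produces, for each $k\in[K]$, a classifier $h_k$ that predicts $\mathbf 1[\ell_e\ge k]$ and an error bound $q_k>0$. The classifiers may contradict each other, so we consult the more reliable ones first.

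Call $\lceil\log_2q_k\rceil$ the *class* of $k$. Build a binary search tree on $[K]$ recursively, choosing as the root of each interval a median of its members of lowest class. Number the $K+1$ external leaves $0,\dots,K$ from left to right. To compute $\hat\ell_e$, descend from the root, go right at node $k$ exactly when $h_k(e)=1$, and return the leaf reached.

**Algorithm 1: Maximum-spacing completion**

1. Draw the pivots and set $\hat\ell=0$.
2. Repeat the following *round* $2H$ times.
   1. Draw anchors and build $\mathcal D$ from $\hat\ell$. Draw batches $\Omega_1,\Omega_2$. Set $S=[K]$.
   2. While $S\ne\emptyset$, perform the following *stage*.
      - Find $(w,V,R)$ with $w\ge0$ and $\mathcal L(w,V,R)\le1$ such that $\prod_{k\in S}w_k$ is at least half its maximum under these constraints.
      - For $k\in S$, set $h_k(e)=\mathbf 1[V_e+R_e>\phi_w(k)-w_k/2]$.
      - Draw a batch. Let $\hat p_k$ be the fraction of it on which $h_k(e)\ne\mathbf 1[\ell_e\ge k]$, and set $q_k=2\hat p_k+100H/b$.
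      - Remove from $S$ the $\lceil|S|/2\rceil$ indices with the smallest $w_kq_k$, and store their pairs $(h_k,q_k)$.
   3. Merge the stored pairs to obtain the new $\hat\ell$.
3. Return $\hat M_e=y_{\hat\ell_e}$ for all $e$.

For $N\le nm$, a round has at most $1+\log_2K\le2H-1$ stages. The algorithm therefore uses at most $(2+2H(2H+1))b\le N$ observations.

Each stage maximizes the concave function $\sum_{k\in S}\log w_k$ over a convex set. In the range of Theorem 1 below, the number of variables, their magnitudes, and the Lipschitz constant of the constraint are polynomial in $n$. Some constant vector $w$ with inverse polynomial entries is feasible. Mixing with it, with weight $1/(4K)$, shows that we may impose $w_k\ge1/\mathrm{poly}(n)$ while retaining $3/4$ of the optimal product. The ellipsoid method [21], followed by a rescaling to ensure exact feasibility, then gives the required approximation in polynomial time.

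## 4 Error analysis

Expectations below are over the sampled positions and the anchors. All proofs are in the appendix.

**Theorem 1.** *There is a universal constant $C$ such that the following holds whenever $C\kappa^4n\log^{10}n\le N\le nm$. Put*

$$\varepsilon_N=\frac{C\kappa^5\log^{11}n}{N}.$$

*For every $X\in\mathbb R^{n\times m}$, every nondecreasing $f:\mathbb R\to[-1,1]$, and every $Z\in\mathcal Z_\kappa$, the output of Algorithm 1 satisfies*

$$\mathbb E\|f(\hat M)-f(X)\|_1\le C\log^2n\cdot\|f(X)-Z\|_1+\varepsilon_N.$$

The algorithm is given neither $f$ nor $Z$. For the MMC model we take $f$ to be the inverse link. Define $\mathrm{MSE}(\hat M)=\mathbb E\frac1{nm}\sum_e(\hat M_e-M_e^\star)^2$.

**Corollary 1.** *Let $X=M^\star$ follow (1), with $N$ as in Theorem 1.*

1. *For every strictly increasing $g^\star$, we have $\mathbb E\|(g^\star)^{-1}(\hat M)-Z^\star\|_1\le\varepsilon_N$.*
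2. *If $g^\star$ is also $L$-Lipschitz with values in $[-1,1]$, then $\mathbb E\|\hat M-M^\star\|_1\le L\varepsilon_N$ and $\mathrm{MSE}(\hat M)\le2L\varepsilon_N$.*
3. *Suppose that, for all $h\ge0$, every closed interval of length $h$ contains at most a fraction $\rho(h+1/N)$ of the entries of $Z^\star$. Then, for every strictly increasing $g^\star$, the expected fraction of pairs of positions ordered differently by $\hat M$ and $M^\star$ is at most $\rho(8\varepsilon_N+2/N)$.*

**Theorem 2.** *Let $m=n$ and $2n\le N\le n^2$. There is a universal $c>0$ for which the following hold.*

1. *There are a rank-one $Z^\star\in\mathcal Z_4$ and two strictly increasing $1$-Lipschitz links such that every estimator has MSE and mean absolute error at least $c/N$ under one of the two links.*
2. *For the known link $g^\star(z)=\max(z-\frac12,0)$, every estimator has MSE at least $cn/N$ for some rank-one $Z^\star\in\mathcal Z_4$.*

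**Interpretation of the results.** Fix $\kappa\ge4$ and $L\ge1$. Above the sample threshold, the minimax MSE for square matrices with strictly increasing links is $1/N$ up to logarithms, and it is attained in polynomial time. Revealing the entire latent matrix would improve this rate by at most logarithmic factors.

Steep links cost little. To reach MSE $\epsilon$, it suffices to observe $\tilde O(\kappa^4n+\kappa^5L/\epsilon)$ entries, provided this is at most $nm$. Neither $L$ nor $1/\epsilon$ multiplies the dimension. Thus the growth of effective rank with steepness, which motivated [4], need not raise the sample size until $L$ is nearly of order $n$. Flat pieces, such as those produced by rounding, are different: Theorem 2 shows that they can cost a factor of $n$.

Two examples from [4] are covered directly. A rescaled product of Gaussian factors of rank $r\ll m$ has $\kappa=O(\sqrt r\log n)$ with high probability, so $\tilde O(nr^2)$ entries suffice. For points drawn from a fixed bounded distribution other than a point mass, the rescaled squared distance matrix has $\kappa=O(1)$ with probability tending to one. This follows from the law of large numbers applied to the features $(1,x,\|x\|^2)$. Corollary 1 then applies to every strictly decreasing radial kernel, without knowledge of its shape or bandwidth.

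Theorem 1 also gives stability. If $X=g^\star(Z^\star+W)$ with $g^\star$ strictly increasing on $\mathbb R$, the additional latent error is $O(\|W\|_1\log^2n)$. If a fraction $\alpha$ of the matrix is corrupted arbitrarily before sampling, the additional error is $O(\alpha\log^2n)$. Neither term involves $\kappa$.

## 5 Conclusions and future work

For well-conditioned latent matrices, an unknown strictly monotonic distortion preserves the sharp transition of low-rank completion. The order of $N=n\,\mathrm{polylog}(n)$ entries is enough to complete the matrix, in polynomial time, to the optimal accuracy $\tilde O(1/N)$.

Three limitations remain. Our sample bound depends on the condition number, unlike the best bounds for the identity link. We treat noise as adversarial, so Theorem 1 gains nothing from averaging independent noise. Finally, the powers of $\kappa$ and $\log n$ are unlikely to be optimal, and we have not evaluated the algorithm experimentally.

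## A Notation and technical tools

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the usual spectral and Frobenius norms. The variables $\zeta_1,\dots,\zeta_b$ are independent uniform signs. In Appendix B, $C$ denotes a universal constant that may change from line to line and **does not depend on $C_0$**. We assume there that

$$nH/\gamma^2\le b\le n^2,\tag{4}$$

which is verified in Appendix C. In particular $s\le100n$, so $\mathcal D$ contains at most $Cn^5$ sets. Note also that $e^{-H}\le1/(2n)$.

Besides the scalar Hoeffding and Chernoff inequalities, we use three standard results.

**Contraction [22].** If $T\subset\mathbb R^b$ is bounded and $\psi$ is a bounded function on $T$, then

$$\mathbb E\sup_{x\in T}\Big(\psi(x)+\sum_t\zeta_t|x_t|\Big)\le\mathbb E\sup_{x\in T}\Big(\psi(x)+\sum_t\zeta_tx_t\Big).$$

**Matrix Bernstein [23].** Let $S_t$ be independent centered $n\times m$ matrices with $\|S_t\|\le1$. If $v=\max\{\|\sum\mathbb ES_tS_t^\top\|,\|\sum\mathbb ES_t^\top S_t\|\}$, then

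$$\mathbb E\Big\|\sum S_t\Big\|\le\sqrt{2v\log(n+m)}+\tfrac13\log(n+m).$$

**Matrix Chernoff [23].** Let $Y_1,\dots,Y_s$ be independent $r\times r$ matrices with $0\preceq Y_t\preceq\beta I$ and $\mathbb EY_t=I$. Then $\mathbb P(\lambda_{\min}(\sum Y_t)\le s/2)\le re^{-s/(8\beta)}$.

## B Towards the proof of Theorem 1

We analyze one round, conditioning on the pivots and on all earlier rounds. Thus $\ell$ and the current $\hat\ell$ are fixed.

### B.1 Generalization

In this subsection we also condition on the anchors. Let $\mathcal D^+$ be $\mathcal D$ together with the chain $(\{e:\ell_e\ge k\})_k$, with weight $2$. This extra chain is used only in the analysis. Say that a chain *covers* $e$ if its largest set contains $e$. For every $e$,

$$\sum_{\text{chains covering }e}\omega^{-2}\le\frac s{4s}+\frac s{4s}+\frac{s^2H}{4s^2H}+\frac14=1.\tag{5}$$

Let $\mathcal B=\{V:\|V\|_{\mathcal D^+}\le1\}$. All weights exceed $1$, so $\|V\|_\infty\le1$ on $\mathcal B$. Sampling dictionary elements independently would give metric entropy of order $\epsilon^{-2}$. Nestedness improves this to $\epsilon^{-1}$, which is the source of the rate $1/N$.

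**Lemma 1.** *For $0<\epsilon\le1$, there is a set of at most $\exp(CH^{3/2}/\epsilon)$ matrices that approximates every $V\in\mathcal B$ to within $\epsilon$ in $\|\cdot\|_\infty$.*

*Proof.* Put $\epsilon'=\epsilon/(2\sqrt H)$ and take an expansion of $V$ of cost at most $1$. Within each chain, treat the positive and negative coefficients separately. Up to sign, each resulting part has the form $\sum_k\alpha_k\mathbf 1_{A_k}$, where $A_0\supseteq A_1\supseteq\cdots$ and $\alpha_k\ge0$.

Let $u=\epsilon'/\omega$, where $\omega$ is the weight of the chain. Replace every entry $x$ of this part by $u\lfloor x/u+U\rfloor$, using a single uniform variable $U\in[0,1)$ for the whole part. Different parts use independent variables.

This rounding is unbiased and nondecreasing, and it fixes $0$. The rounded part is therefore a sum of terms $u\mathbf 1_{A_k}$, with repetitions allowed, and the expected number of terms is $\sum_k\alpha_k/u$. The expected number over all parts is at most $1/\epsilon'$. With probability at least $1/2$, there are at most $2/\epsilon'$ terms.

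At a fixed position, the rounding errors are independent and centered. Only chains covering that position contribute, and each error ranges over an interval of length $\epsilon'/\omega$. By (5), the squared lengths sum to at most $2\epsilon'^2$. Hoeffding's inequality shows that the total error exceeds $\epsilon$ in absolute value with probability at most $2e^{-4H}$. The union bound over all positions is at most $1/4$.

Hence $V$ is within $\epsilon$ of a sum of at most $4\sqrt H/\epsilon$ terms of the form $\pm(\epsilon'/\omega_A)\mathbf 1_A$. There are at most $(Cn^5)^{4\sqrt H/\epsilon}$ such sums. ∎

**Lemma 2.** *For any fixed positions $e_1,\dots,e_b$,*

$$\mathbb E\sup_{V\in\mathcal B}\frac1b\sum_t\big(2\zeta_tV_{e_t}-\gamma|V_{e_t}|\big)\le C\lambda.$$

*Proof.* Let $\epsilon_p=2^{-p}$ for $0\le p\le2H$. Given $V$, take its $\epsilon_p$-approximation from Lemma 1 and set to zero all entries of magnitude at most $2\epsilon_p$. Call the result $V^p$. Then $\|V-V^p\|_\infty\le3\epsilon_p$, and $V^p_e=0$ whenever $|V_e|\le\epsilon_p$. In particular $V^0=0$.

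The increment $D^p=V^p-V^{p-1}$ is bounded by $9\epsilon_p$ and vanishes wherever $|V_e|\le\epsilon_p$. Summing a geometric series gives $\sum_p|D^p_e|\le18|V_e|$. Since $\epsilon_{2H}\le1/b$,

$$\sum_t\big(2\zeta_tV_{e_t}-\gamma|V_{e_t}|\big)\le6+\sum_{p=1}^{2H}Y(D^p),\qquad Y(D)=\sum_t\Big(2\zeta_tD_{e_t}-\frac\gamma{18}|D_{e_t}|\Big).$$

For fixed $D$ with $\|D\|_\infty\le9\epsilon_p$, and $\beta=\gamma/(324\epsilon_p)$,

$$\mathbb Ee^{\beta Y(D)}\le\exp\sum_t\Big(2\beta^2D_{e_t}^2-\frac{\beta\gamma}{18}|D_{e_t}|\Big)\le1.$$

As $V$ varies, $D^p$ takes at most $\exp(CH^{3/2}/\epsilon_p)$ values. By Jensen's inequality, $\mathbb E\sup_VY(D^p)\le CH^{3/2}/(\beta\epsilon_p)\le CH^{3/2}/\gamma$. Summing over $p$ and dividing by $b$ proves the lemma. ∎

Let $\mathcal F=\{V+R:\lambda\|V\|_{\mathcal D^+}\le1,\ \gamma\|R\|_*\le1\}$. For a batch $\Omega$, define

$$\Gamma(\Omega)=\sup_{F\in\mathcal F}\big(\|F\|_1-3\|F\|_\Omega\big)\ge0.$$

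**Lemma 3.** $\mathbb E\,\Gamma(\Omega)\le C$.

*Proof.* Let $\Omega=(e_t)$, and let $(e_t')$ be an independent copy. Write

$$|F_{e'_t}|-3|F_{e_t}|=2(|F_{e'_t}|-|F_{e_t}|)-(|F_{e'_t}|+|F_{e_t}|).$$

Exchanging $e_t$ and $e'_t$ negates the first bracket and preserves the second. Symmetrization followed by contraction therefore gives

$$\mathbb E\Gamma\le2\,\mathbb E\sup_{F\in\mathcal F}\frac1b\sum_t(2\zeta_t-1)|F_{e_t}|\le2\,\mathbb E\sup_{F\in\mathcal F}\frac1b\sum_t\big(2\zeta_tF_{e_t}-|F_{e_t}|\big).$$

Since $\gamma\le1$, we have $|V_e+R_e|\ge\gamma|V_e|-\gamma|R_e|$. We split the supremum accordingly. By Lemma 2 and homogeneity, the part involving $V$ is at most $C$. The part involving $R$ is at most

$$\frac{2\mathcal R}\gamma+\mathbb E\sup_{\|R\|_*\le1}\|R\|_\Omega,\qquad\text{where }\ \mathcal R=\mathbb E\sup_{\|R\|_*\le1}\frac1b\sum_t\zeta_tR_{e_t}.$$

By norm duality, $\mathcal R=\frac{\sqrt{nm}}b\,\mathbb E\|\sum_t\zeta_t\mathbf 1_{\{e_t\}}\|$. Matrix Bernstein with $v=b/m$, together with (4), gives $\mathcal R\le\sqrt{2nH/b}+nH/(3b)\le2\gamma$. Finally, $\|R\|_1\le\|R\|_*$, so symmetrization and contraction give $\mathbb E\sup_{\|R\|_*\le1}\|R\|_\Omega\le1+2\mathcal R$. ∎

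### B.2 Accuracy on every scale

Define

$$\Psi(w)=\min_{V,R}\mathcal L(w,V,R),\qquad\Gamma_0=\min\{\Gamma(\Omega_1),\Gamma(\Omega_2)\}.$$

The function $\Psi$ is convex, positively homogeneous, finite, and positive on $\mathbb R^K_{\ge0}\setminus\{0\}$. Let $\hat\ell^{\,\mathrm{new}}$ be the estimate at the end of the round.

**Lemma 4.** *Condition on the anchors and on $\Omega_1,\Omega_2$. With probability at least $1-n^{-2}$, simultaneously for all $w^\star\in\mathbb R_{\ge0}^K$,*

$$\|\phi_{w^\star}(\hat\ell^{\,\mathrm{new}})-\phi_{w^\star}(\ell)\|_1\le CH^2(1+\Gamma_0)\Psi(w^\star).$$

*Proof.* **Validity of the error bounds.** In a given stage, let $p_k$ be the fraction of all positions at which $h_k$ is wrong. The classifier is fixed before that stage's batch is drawn, so $b\hat p_k$ is conditionally binomial.

If $p_k\le100H/b$, then $p_k\le q_k$ automatically. Otherwise $\mathbb P(\hat p_k<p_k/2)\le e^{-bp_k/8}\le e^{-12H}$. Also, $\mathbb Ee^{b\hat p_k}\le e^{2bp_k}$ gives $\mathbb P(\hat p_k>2p_k+12H/b)\le e^{-12H}$. At most $2K$ classifiers are tested in the round. Hence, with probability at least $1-n^{-2}$, all of them satisfy

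$$p_k\le q_k\le4p_k+124H/b.\tag{6}$$

We work on this event from now on.

**Error on the fitted scale.** Let $(w,V,R)$ be the solution in some stage, and put $F=\phi_w(\ell)-V-R$. Since $\phi_w(\ell)=\sum_kw_k\mathbf 1[\ell\ge k]$, the constraint $\mathcal L\le1$ implies $F\in\mathcal F$. It also implies $\|F\|_{\Omega_1},\|F\|_{\Omega_2}\le1$. Thus $\|F\|_1\le3+\Gamma_0$.

If $h_k$ is wrong at $e$, then at least half of the interval $[\phi_w(k-1),\phi_w(k)]$ lies between $V_e+R_e$ and $\phi_w(\ell_e)$. These intervals have disjoint interiors, so $\sum_{k\in S}w_kp_k\le2\|F\|_1$. Moreover, $\sum_kw_k\le1/(2\lambda)\le b/H$. By (6),

$$\sum_{k\in S}w_kq_k\le\tau:=8(3+\Gamma_0)+124.$$

Writing $d=|S|$, every index removed in this stage therefore satisfies

$$w_kq_k\le2\tau/d.\tag{7}$$

**Transfer to an arbitrary scale.** We may assume $w^\star\ne0$. Put $w'=w^\star/\Psi(w^\star)$. The optimal product is positive, so $x_k=w'_k/w_k$ is defined for $k\in S$. By convexity, $(dw+w')/(d+1)$ is feasible. Near-optimality of $w$ gives

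$$2\ge\prod_{k\in S}\frac{d+x_k}{d+1}=\Big(1+\frac1d\Big)^{-d}\prod_{k\in S}\Big(1+\frac{x_k}d\Big)\ge\frac13\Big(1+\frac1d\sum_{k\in S}x_k\Big).$$

Hence $\sum_{k\in S}x_k\le5d$. By (7), the indices removed in this stage satisfy

$$\sum_{k\text{ removed}}w_k^\star q_k=\Psi(w^\star)\sum_{k\text{ removed}}x_k\,w_kq_k\le10\tau\Psi(w^\star).$$

From here on, $h_k,p_k,q_k$ refer to the stored classifiers. Summing over at most $2H$ stages yields

$$\sum_{k=1}^Kw_k^\star q_k\le20H\tau\Psi(w^\star).\tag{8}$$

**Merging.** Let $\pi(k)$ be the path from the root to node $k$, including $k$. Classes are nondecreasing along this path. Choosing a median at least halves the number of remaining members of its class, so each class occurs at most $1+\log_2K\le2H$ times on the path. Summing a geometric series gives $\sum_{k'\in\pi(k)}q_{k'}\le8Hq_k$.

Suppose all classifiers on $\pi(k)$ are correct at $e$. Compare the search that uses the classifiers with the search that uses the true answers, which ends at $\ell_e$. Both leave $\pi(k)$ by the same edge, and all leaves below that edge lie on the same side of $k$. Thus $\mathbf 1[\hat\ell^{\,\mathrm{new}}_e\ge k]=\mathbf 1[\ell_e\ge k]$. By (6) and a union bound, these indicators differ on at most a fraction $8Hq_k$ of the positions. Therefore

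$$\|\phi_{w^\star}(\hat\ell^{\,\mathrm{new}})-\phi_{w^\star}(\ell)\|_1\le8H\sum_kw_k^\star q_k,$$

and (8) completes the proof. ∎

### B.3 Bounding the cost of the latent matrix

Fix $f$ and $Z$ as in Theorem 1. Put $\theta(k)=f(y_k)$ and $\eta=\|\theta(\hat\ell)-Z\|_1$. The next lemma shows that the penalty needed to represent $Z$ has one part that is fixed and one that is proportional to the current error.

**Lemma 5.** *There is an event $\mathcal A$, determined by the anchors and of probability at least $1-n^{-2}$, on which $Z-\theta(0)=V^\star+R^\star$ for matrices determined by the anchors and satisfying*

$$\mathbb E\big[\mathbf 1_{\mathcal A}\|V^\star\|_{\mathcal D}\big]\le C\kappa^4H^{5/2}+C\kappa^3Hn\eta,\qquad\mathbb E\big[\mathbf 1_{\mathcal A}\|R^\star\|_*\big]\le4\kappa\eta.$$

*Proof.* Let $Z=U\Sigma W^\top$ be a compact singular value decomposition, of rank $r\le\kappa^2$. Since $U=ZW\Sigma^{-1}$ and $\|Z\|_\infty\le1$, each row of $U$ has squared norm at most $\kappa^2/n$. Similarly, each row of $W$ has squared norm at most $\kappa^2/m$.

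Let $U_0$ consist of rows $i_1,\dots,i_s$ of $U$, and let $W_0$ consist of rows $j_1,\dots,j_s$ of $W$. Define

$$\mathcal A=\Big\{U_0^\top U_0\succeq\frac s{2n}I,\quad W_0^\top W_0\succeq\frac s{2m}I\Big\}.$$

By matrix Chernoff, $\mathbb P(\mathcal A^c)\le2re^{-s/(8\kappa^2)}\le n^{-2}$.

For any matrix $F$, write $F_J$ for its $n\times s$ submatrix of anchor columns and $F_I$ for its $s\times m$ submatrix of anchor rows. On $\mathcal A$, put $G=(W_0^\top)^+\Sigma^{-1}U_0^+$, where $+$ denotes the pseudoinverse. Then

$$Z=Z_JGZ_I,\qquad\|G\|\le\frac{2\kappa}s,\qquad\sum_{a,c}|G_{ac}|\le s\sqrt r\,\|G\|\le2\kappa^2.$$

Let $\tilde Z=\theta(\hat\ell)$ and $\Xi=\tilde Z-Z$. Expanding the product gives

$$Z-\theta(0)=\underbrace{\big(\tilde Z_JG\tilde Z_I-\theta(0)\big)-\Xi_JG\tilde Z_I-\tilde Z_JG\Xi_I}_{V^\star}+\underbrace{\Xi_JG\Xi_I}_{R^\star}.$$

Put $\alpha_0=\theta(0)$ and $\alpha_k=\theta(k)-\theta(k-1)$ for $k\ge1$. Monotonicity gives $\sum_k|\alpha_k|\le3$, and

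$$\tilde Z_{ij_a}=\sum_{k=0}^K\alpha_k\mathbf 1[i\in P_{a,k}],\qquad\tilde Z_{i_cj}=\sum_{k=0}^K\alpha_k\mathbf 1[j\in Q_{c,k}].\tag{9}$$

**The main term.** By (9), $\tilde Z_JG\tilde Z_I-\theta(0)$ is a combination of indicators of rectangles $P_{a,k}\times Q_{c,k'}$, with total absolute coefficient at most $18\kappa^2+1$. The constant term uses $k=k'=0$. Each rectangle is a disjoint union of at most $H$ sets of weight $2s\sqrt H$. The $\mathcal D$-norm of the main term is therefore at most $C\kappa^2sH^{3/2}\le C\kappa^4H^{5/2}$.

**The linear terms.** Using (9) and the row chains,

$$\|\Xi_JG\tilde Z_I\|_{\mathcal D}\le6\sqrt s\sum_{i,c}|(\Xi_JG)_{ic}|\le6s\|G\|\sum_{i,a}|\Xi_{ij_a}|\le12\kappa\sum_{i,a}|\Xi_{ij_a}|.$$

The anchors are uniform and independent of $\Xi$, so the right side has expectation $12\kappa sn\eta\le C\kappa^3Hn\eta$. The column chains give the same bound for $\tilde Z_JG\Xi_I$, with $m$ in place of $n$.

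**The quadratic term.** Since $\|\Xi\|_\infty\le2$, we have $\mathbb E\|\Xi_J\|_F^2\le2sn\eta$ and $\mathbb E\|\Xi_I\|_F^2\le2sm\eta$. By Cauchy–Schwarz,

$$\mathbb E\big[\mathbf 1_{\mathcal A}\|R^\star\|_*\big]\le\frac{2\kappa}{s\sqrt{nm}}\,\mathbb E\big[\|\Xi_J\|_F\|\Xi_I\|_F\big]\le4\kappa\eta.\qquad∎$$

## C Proof of Theorem 1 and Corollary 1

**One round halves the error.** Condition on the pivots and on the earlier rounds. Define

$$w_k^\star=\theta(k)-\theta(k-1),\qquad\Delta=\theta(\ell)-Z,\qquad\delta=\|\Delta\|_1,\qquad\eta^{\mathrm{new}}=\|\theta(\hat\ell^{\,\mathrm{new}})-Z\|_1.$$

On $\mathcal A$ we have $\phi_{w^\star}(\ell)-V^\star-R^\star=\Delta$. Since $\sum_kw_k^\star\le2$,

$$\Psi(w^\star)\le\|\Delta\|_{\Omega_1}+\|\Delta\|_{\Omega_2}+4\lambda+\lambda\|V^\star\|_{\mathcal D}+\gamma\|R^\star\|_*.\tag{10}$$

On the event of Lemma 4, the triangle inequality gives

$$\eta^{\mathrm{new}}\le\delta+CH^2(1+\Gamma_0)\Psi(w^\star).$$

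If this event or $\mathcal A$ fails, we use $\eta^{\mathrm{new}}\le2$.

Given the anchors, the two batches are independent. Lemma 3 therefore yields

$$\mathbb E\big[(1+\Gamma_0)\|\Delta\|_{\Omega_1}\big]\le\mathbb E\big[1+\Gamma(\Omega_2)\big]\,\delta\le C\delta,$$

and likewise with the batches exchanged. The other terms of (10) are determined by the anchors, so for them it suffices that $\mathbb E(1+\Gamma_0)\le C$. Averaging over the anchors and applying Lemma 5, we obtain

$$\mathbb E\eta^{\mathrm{new}}\le C_1H^2\Big(\delta+\lambda\kappa^4H^{5/2}+\big(\gamma\kappa+\lambda\kappa^3Hn\big)\eta\Big)+4n^{-2},\tag{11}$$

where $C_1$ does not depend on $C_0$.

Fix an integer $C_0\ge4C_1$. By (2), the coefficient of $\eta$ in (11) is at most

$$\frac14+\frac{C_0C_1\kappa^4H^{15/2}n}{b}.$$

We have $b\asymp N/H^2$ and $H\asymp\log n$. If the constant in the hypothesis $N\ge C\kappa^4n\log^{10}n$ is large enough, this coefficient is at most $1/2$. The same hypothesis gives $b\ge C_0^2\kappa^2H^5n=nH/\gamma^2$, which verifies (4). From here on constants may depend on $C_0$, and (11) becomes

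$$\mathbb E\eta^{\mathrm{new}}\le\frac\eta2+CH^2\delta+\frac{C\kappa^5H^{11}}N.$$

Initially $\eta\le2$. There are $2H$ rounds, and $2^{-2H}\le1/N$. At the end $\theta(\hat\ell)=f(\hat M)$. Iterating, and then averaging over the pivots, gives

$$\mathbb E\|f(\hat M)-Z\|_1\le CH^2\,\mathbb E\delta+\frac{C\kappa^5H^{11}}N.\tag{12}$$

**The error from the pivots.** The value $y_{\ell_e}$ is the largest pivot not exceeding $X_e$, or the smallest pivot if there is none. Draw a uniform position $e$ independently of the pivots. The resulting $K+2$ values are exchangeable.

Sort these values as $x_1\le\dots\le x_{K+2}$, and round each one using the other $K+1$ as pivots. For $t\ge2$, rounding $x_t$ changes $f(x_t)$ by at most $f(x_t)-f(x_{t-1})$. For $t=1$, the change is at most $2$. The changes sum to at most $4$, so exchangeability gives

$$\mathbb E\|\theta(\ell)-f(X)\|_1\le\frac4{K+2}.$$

Thus $\mathbb E\delta\le\|f(X)-Z\|_1+CH^2/N$. Substituting into (12) and applying the triangle inequality proves Theorem 1. ∎

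**Proof of Corollary 1.** Take $f(x)=\sup\{z\in[-1,1]:g^\star(z)\le x\}$, with $\sup\emptyset=-1$. This function is nondecreasing, and strict monotonicity gives $f(g^\star(z))=z$. Every entry of $\hat M$ is an entry of $M^\star$, so $\hat Z=f(\hat M)$ satisfies $\hat M=g^\star(\hat Z)$. Theorem 1 with $Z=Z^\star$ gives part 1.

Part 2 follows from the Lipschitz condition and the bound $|\hat M_e-M_e^\star|\le2$.

For part 3, put $d_e=|\hat Z_e-Z_e^\star|$. If $e$ and $e'$ are ordered differently by $\hat M$ and $M^\star$, then $|Z_e^\star-Z_{e'}^\star|\le2\max(d_e,d_{e'})$. For fixed $e$, at most a fraction $\rho(4d_e+1/N)$ of the positions $e'$ satisfy $|Z_e^\star-Z_{e'}^\star|\le2d_e$. Average over $e$, double the result by symmetry, and apply part 1. ∎

## D Proof of Theorem 2

A set containing at most a fraction $1/N$ of the positions is missed by the sample with probability at least $(1-1/N)^N\ge1/4$. Also, every $uv^\top$ with $u,v\in\{\frac12,1\}^n$ belongs to $\mathcal Z_4$.

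**Part 1.** Let $a=\lfloor n/\sqrt N\rfloor$. Set $u_i=1$ for $i\le a$ and $u_i=\frac12$ otherwise, and take $Z^\star=uu^\top$. The entries equal to $1$ form a fraction between $1/(4N)$ and $1/N$ of the matrix. All other entries are at most $\frac12$.

Consider the links $g_1(z)=z$ and $g_2(z)=\min\{z,\frac z2+\frac14\}$. They agree on $[-1,\frac12]$ and differ by $\frac14$ at $z=1$. When the sample misses the entries equal to $1$, the observations are identical under the two links. On that event, each prediction of such an entry is wrong by at least $\frac18$ under one of them. Averaging over the two links shows that, under one link, the expected fraction of entries with error at least $\frac18$ is at least $1/(32N)$. This gives both lower bounds.

**Part 2.** Let $a=\lfloor n^2/N\rfloor$. Set $v_j=1$ for $j\le a$ and $v_j=\frac12$ otherwise. Draw the $u_i$ independently and uniformly from $\{\frac12,1\}$, and take $Z^\star=uv^\top$. Then $M^\star_{ij}=u_i-\frac12$ for $j\le a$, and all other entries are zero.

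The first $a$ positions of row $i$ form at most a fraction $1/N$ of the matrix, so the sample misses them with probability at least $1/4$. In that case the data are independent of $u_i$, and each of these entries has conditional variance $1/16$. The MSE averaged over $u$ is therefore at least

$$\frac14\cdot\frac1{16}\cdot\frac an\ge\frac n{128N}.\qquad∎$$
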